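# Balanced Sample Selection under Growing Class Imbalance: Sharp Thresholds for Sparse Logistic Regression with Independent Bounded Features

Claude

*Autonomous unpublished manuscript*

**Abstract**—The classifier of Adeli et al. fits ridge logistic regression to $k$ samples per class and at most $\tau$ of $p$ features, all chosen to minimize the training objective. We ask what it learns when the majority class keeps growing. We answer this for its global minimizers and every positive ridge weight. We assume independent bounded features of asymptotically unit variance, a fixed positive fraction of discarded minority samples, $\tau\to\infty$, and $k\gg\tau\log p$. The weight vector then asymptotically solves a farthest-point problem on a level set of the Cramér rate function of the majority class.

Suppose also that the majority features share one law and that the mean shift is $\tau$-sparse, sufficiently diffuse, and of fixed size. The classifier ranks as well as the true shift direction if that law is strictly sub-Gaussian, and at chance level otherwise. Any skewness therefore causes failure. For growing shifts, we locate the transitions in direction, balanced accuracy, and AUC exactly. For binary features of common frequency below $1/2$ and bounded shifts, the weight concentrates evenly, with negative sign, on a number of features proportional to the logarithm of the imbalance, up to the cap $\tau$.

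**Index Terms**—Imbalanced classification, sample selection, feature selection, logistic regression, large deviations, strict sub-Gaussianity.

## 1 Introduction

Diagnostic studies often have few cases and many controls. Adeli, Li, Kwon, Zhang, and Pohl [1] address this with sample and feature selection (SFS). Their model keeps $k$ cases, $k$ controls, and at most $\tau$ features, and lets the logistic objective decide which ones. They study the convergence of a block coordinate method and report good accuracy on imbalanced image and neuroimaging data.

In this model, recruiting more controls enlarges the pool but not the training set. *What does SFS learn as the pool grows?*

For ordinary logistic regression, Owen [2] answered the corresponding question. Under moment and overlap conditions, the slope converges to the exponential tilt that moves the control mean onto the case mean. SFS instead keeps the controls of smallest loss, which lie far from the cases. A larger pool contains more extreme controls, and SFS can choose its weights to exploit them. We determine when this outweighs the true difference between the classes.

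### 1.1 Related Works

**Infinite Imbalance.** Glasserman and Li [3] extend Owen's limit to a family of linear classifiers, and Goldman and Zhang [4] develop asymptotic inference for it. Chaudhuri et al. [5] use extreme value theory to explain why subsampling can help maximum-margin classifiers. These are the closest results that we know. None of them selects samples by minimizing the loss.

**Trimmed Estimation.** Kurnaz et al. [6] and Yang et al. [7] study sparse trimmed logistic regression as a defense against outliers. In our setting the retained fraction of one class tends to zero.

**Large Deviations.** Level sets of the Cramér rate function describe convex hulls of random points with independent coordinates [8, 9], and we use the tilting method of that literature. Their support function is the entropic value-at-risk [10]. The optimal sub-Gaussian constant of a binary variable is due to Kearns and Saul [11]; see also [12]. Strict sub-Gaussianity, and localization when it fails, play an analogous role for the largest eigenvalue of a Wigner matrix [13, 14].

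### 1.2 Summary and Contributions

Let $L=\log(n_-/k)$, where $n_-$ is the number of controls, and let $\Delta$ be the distance between the class means. Under the assumptions of Section 2.1, which include independent bounded features and $k\gg\tau\log p$, we prove three results on global minimizers.

1. SFS reduces to a deterministic farthest-point problem with additive error $o(1)$, uniformly in the ridge weight (Theorem 2.2).
2. For identically distributed control features and a sparse, diffuse shift, accuracy depends on the feature law through one number $a\ge0$, the excess of its sub-Gaussian variance proxy over its variance. Balanced accuracy drops from $1$ to $1/2$ at $L=\Delta^2/(2\max\{1,a\})$. If $a>0$, the direction becomes inconsistent at $L=\Delta^2/(2a^2)$, and the AUC falls to chance on the scale $L\asymp\Delta^4$ (Theorem 2.3).
3. For binary features of common frequency $q<1/2$ and bounded $\Delta$, we determine the weights at every growth rate of $L$ (Theorem 2.4). If the informative features are all more frequent in cases, the AUC is asymptotically at most $1/2$ (Section 3.2).

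## 2 Sample and Feature Selection under Growing Imbalance

Section 2.1 sets up the model, and Section 2.2 derives its limit. Sections 2.3 and 2.4 deduce the accuracy and the selected features.

### 2.1 Modelling a Growing Pool of Controls

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1_J$ for the indicator vector of $J$, and $\Phi$ for the standard normal distribution function. The constant $C$ may change between lines.

There are $n_+$ cases ($y_i=1$) and $n_-$ controls ($y_i=-1$), with features $x_i\in\mathbb R^p$. Let $\sigma(t)=\log(1+e^{-t})$ and $\lambda>0$. The balanced hybrid model [1, Eq. (3)] is

$$
\min_{\alpha,\beta,\beta_0}\ \sum_i\alpha_i\,\sigma\big(y_i(\beta^\top x_i+\beta_0)\big)+\frac\lambda2\|\beta\|^2
\quad\text{subject to}\quad\|\beta\|_0\le\tau, \tag{1}
$$

where the binary vector $\alpha$ selects exactly $k$ samples from each class. For a global minimizer with $\hat\beta\ne0$, put

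$$
\hat u=\hat\beta/\|\hat\beta\|,\qquad \hat\theta=-\hat\beta_0/\|\hat\beta\|.
$$

The classifier declares a case when $\hat u^\top x>\hat\theta$. We evaluate it on fresh samples, conditionally on the training data. Balanced accuracy (BAcc) is the mean of the true positive and true negative rates (TPR and TNR). The AUC is the probability that a fresh case scores above a fresh control.

Limits are taken as $k\to\infty$, under the following assumptions.

- **(A1)** All data entries are independent and bounded in absolute value by a constant $M$. Samples within a class are identically distributed. Control features have mean $0$ and variance $1$. Cases have mean vector $\delta$, and their feature variances tend to $1$ uniformly.
- **(A2)** $k/n_+\to\rho\in(0,1)$ and $L:=\log(n_-/k)\to\infty$.
- **(A3)** $\tau\le p$, $\tau\to\infty$, and $\tau\log p=o(k)$.

Let $\xi$ be a control sample. Define $\Lambda_j(w)=\log\mathbb E e^{w\xi_j}$ and $I_j(z)=\sup_w\{wz-\Lambda_j(w)\}$. Each $I_j$ is convex, lower semicontinuous, nonnegative, zero at $0$, and infinite outside $[-M,M]$. Hence

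$$
\mathcal K_L=\Big\{z\in\mathbb R^p:\ \sum_jI_j(z_j)\le L\Big\}
$$

is compact and convex. Since $z=0$ is strictly feasible, Lagrange duality gives

$$
h_L(u):=\max_{z\in\mathcal K_L}(-u^\top z)=\inf_{t>0}\frac{L+\sum_j\Lambda_j(-tu_j)}{t}. \tag{2}
$$

We have $0\le\Lambda_j(w)\le M^2w^2/2$ by Jensen's inequality and Hoeffding's lemma. For a unit vector $u$ and $L'\ge L$, Eq. (2) thus gives $h_L(u)\le M\sqrt{2L}$ and $h_{L'}(u)\le(L'/L)h_L(u)$. Therefore

$$
h_{L'}(u)-h_L(u)\le M\sqrt{2/L}\,(L'-L). \tag{3}
$$

**Convention.** The conclusions of our theorems hold on events of probability tending to one, *simultaneously for all $\lambda>0$ and all global minimizers*. The bounds implicit in $o(1)$ and $O(1)$ are deterministic. In particular, $\lambda$ may be chosen from the data.

### 2.2 Determining the Limit of SFS

We first replace the logistic objective by two inequalities that do not involve $\lambda$.

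Let $\mathcal U$ be the set of unit vectors with at most $\tau$ nonzero entries. For $u\in\mathcal U$, order the values of $u^\top x_i$ over the cases as $A_1(u)\ge A_2(u)\ge\cdots$. Order the values of $-u^\top x_i$ over the controls as $B_1(u)\ge B_2(u)\ge\cdots$. Put

$$
\bar A_l(u)=\frac1l\sum_{i=k-l+1}^kA_i(u)\quad(1\le l\le k),\qquad \bar B(u)=\frac1k\sum_{i=1}^kB_i(u).
$$

Note that $\bar A_1=A_k$.

**Lemma 2.1.** *Suppose that $A_k(v)+B_k(v)>0$ for some $v\in\mathcal U$. Then Eq. (1) has a minimizer, and every minimizer has $\hat\beta\ne0$ and satisfies the following.*

*(a) For every $v\in\mathcal U$,*

$$
B_k(v)-\bar B(\hat u)\le\max_{l\le k}\big(\bar A_l(\hat u)-\bar A_l(v)\big).
$$

*(b) If $A_k(\hat u)+B_k(\hat u)\ge0$, then, with all terms evaluated at $\hat u$,*

$$
\big|\hat\theta-\tfrac12(A_k-B_k)\big|\le\max\{\bar A_k-A_k,\ \bar B-B_k\}.
$$

*Proof.* For each of the finitely many $\alpha$, the objective is coercive in $(\beta,\beta_0)$, so a minimizer exists. At $\beta=0$ the objective is at least $2k\log2$. For the vector $v$ in the hypothesis, let $g=(A_k(v)+B_k(v))/2$. Taking $\beta=rv$ with the midpoint threshold gives a value of at most $2k\sigma(rg)+\lambda r^2/2$. This is below $2k\log 2$ for small $r>0$.

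Thus $r:=\|\hat\beta\|>0$. Since $\sigma$ is strictly decreasing, the loss at the minimizer is

$$
\sum_{i\le k}\sigma\big(r(A_i(\hat u)-\hat\theta)\big)+\sum_{i\le k}\sigma\big(r(B_i(\hat u)+\hat\theta)\big).
$$

(a) Let $b$ be the right-hand side of the claim. Consider the weights $rv$ and the threshold $\hat\theta-b$, which leave the penalty unchanged. Put $a_i=A_i(\hat u)$, $a_i'=A_i(v)+b$, and $f(x)=\sigma(r(x-\hat\theta))$.

By the choice of $b$, all tail sums $\sum_{i=j}^k(a_i'-a_i)$ are nonnegative. The numbers $w_i=-f'(a_i')$ are positive and nondecreasing in $i$. Convexity and summation by parts, with $w_0=0$, give

$$
\sum_{i\le k}\big(f(a_i)-f(a_i')\big)\ge\sum_{i\le k}w_i(a_i'-a_i)=\sum_{j\le k}(w_j-w_{j-1})\sum_{i=j}^k(a_i'-a_i)\ge0.
$$

So the case loss does not increase. If $B_k(v)-b>\bar B(\hat u)$, the new control loss is strictly below $k\sigma(r(\bar B(\hat u)+\hat\theta))$. By Jensen's inequality, that quantity is at most the old control loss. This contradicts optimality.

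(b) Let $\phi=-\sigma'$, which is strictly decreasing on $\mathbb R$ and convex on $[0,\infty)$. Optimality of the intercept gives

$$
\frac1k\sum_{i\le k}\phi\big(r(A_i-\hat\theta)\big)=\frac1k\sum_{i\le k}\phi\big(r(B_i+\hat\theta)\big).
$$

Now put $g=(A_k+B_k)/2\ge0$ and $b=(A_k-B_k)/2-\hat\theta$. Suppose that $b\ge0$. The left side is at most $\phi(r(g+b))$. The right side is at least

$$
\frac1k\sum_{i\le k}\phi\big(r(g+B_i-B_k)\big)\ge\phi\big(r(g+\bar B-B_k)\big).
$$

Hence $b\le\bar B-B_k$. If $b<0$, exchanging the classes gives $-b\le\bar A_k-A_k$. ∎

Propositions A.1 and A.2 in the Appendix estimate these order statistics. Fix a deterministic sequence $\eta\to0$, and let $\mathcal U_\eta=\{u\in\mathcal U:\|u\|_\infty\le\eta\}$. With probability tending to one, uniformly in $u$ and $l\le k$,

$$
\bar B(u)\le h_L(u)+o(1),\qquad |\bar A_l(u)-u^\top\delta|\le C\qquad(u\in\mathcal U), \tag{4}
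$$

$$
B_k(u)\ge h_L(u)-o(1),\qquad \bar A_l(u)=u^\top\delta+\nu_l+o(1)\qquad(u\in\mathcal U_\eta). \tag{5}
$$

The numbers $\nu_l$ do not depend on $u$. Define

$$
F(u)=u^\top\delta+h_L(u),\qquad R=\max_{u\in\mathcal U}F(u)=\max_{|T|=\tau}\ \max_{z\in\mathcal K_L}\|(\delta-z)_T\|. \tag{6}
$$

Thus $R$ is the greatest distance, measured on $\tau$ features, from the case mean to a point of $\mathcal K_L$.

**Theorem 2.2.** *Under (A1)–(A3), $R\to\infty$, minimizers exist and have $\hat\beta\neq0$, and*

$$
F(\hat u)=R-o(1),\qquad\|\hat u\|_\infty=O(R^{-1/2}),\qquad\hat\theta=\tfrac12\big(\hat u^\top\delta-h_L(\hat u)\big)+O(1).
$$

*Moreover,*

$$
\mathrm{AUC}=\Phi(\hat u^\top\delta/\sqrt2)+o(1),\qquad\mathrm{TPR}=1-o(1),\qquad\mathrm{TNR}=\Phi(\hat\theta)+o(1). \tag{7}
$$

*Proof.* By Eq. (2) and Chernoff's bound, $\mathbb P(-u^\top\xi>h_L(u))\le e^{-L}$. For unit $u$, the Berry–Esseen theorem then gives

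$$
1-\Phi(h_L(u))\le e^{-L}+C\|u\|_\infty. \tag{8}
$$

Apply this to $u=\pm\mathbf 1_T/\sqrt\tau$ with $|T|=\tau$, choosing the sign so that $u^\top\delta\ge0$. It follows that $R\to\infty$.

The function $F$ is sublinear and is at most $2M$ on signed coordinate vectors. Splitting off coordinate $j$ of $u\in\mathcal U$ gives $F(u)\le2M+R\sqrt{1-u_j^2}$. Hence

$$
\|u\|_\infty^2\le2\big(2M+R-F(u)\big)/R. \tag{9}
$$

Take $\eta=R^{-1/4}$, and let $v$ maximize $F$ on $\mathcal U$. By Eq. (9), $v\in\mathcal U_\eta$ for large $k$. Eqs. (4) and (5) give $A_k(v)+B_k(v)\ge R-C>0$, so Lemma 2.1 applies. Part (a) yields

$$
h_L(v)-h_L(\hat u)-o(1)\le\max_l\big(\bar A_l(\hat u)-\bar A_l(v)\big). \tag{10}
$$

Bounding the right side by Eq. (4) gives $F(\hat u)\ge R-C$. By Eq. (9), $\|\hat u\|_\infty=O(R^{-1/2})$, so $\hat u\in\mathcal U_\eta$. We may therefore use Eq. (5) in Eq. (10). The numbers $\nu_l$ cancel, leaving $F(\hat u)\ge R-o(1)$.

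At $\hat u$, both $B_k$ and $\bar B$ equal $h_L(\hat u)+o(1)$, and both $A_k$ and $\bar A_k$ equal $\hat u^\top\delta+O(1)$. Lemma 2.1(b) gives the formula for $\hat\theta$.

Finally, by Berry–Esseen, the scores of a fresh control and a fresh case are within Kolmogorov distance $o(1)$ of $N(0,1)$ and $N(\hat u^\top\delta,1)$. Since $\hat u^\top\delta-\hat\theta=R/2+O(1)\to\infty$, Eq. (7) follows. ∎

The proof also shows that some balanced selection is strictly separable with $\tau$ features. Hence the variant of [1] with $\lambda=0$ has infimum zero and no minimizer. The same holds for their partial $\ell_1$ variant when at least $\tau$ coefficients are unpenalized.

### 2.3 Accuracy of SFS

To solve Eq. (6), we add one assumption.

- **(A4)** All control features have the same law, which does not depend on $k$.

Write $\Lambda$ and $I$ for the common functions, and set

$$
s^2=\sup_{w\ne0}\frac{2\Lambda(w)}{w^2},\qquad a=s^2-1.
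$$

The ratio tends to $1$ at zero and to $0$ at infinity, so $a\ge0$. The law is *strictly sub-Gaussian* when $a=0$. Taking conjugates gives $I(z)\ge z^2/(2s^2)$.

If $a>0$, the supremum is attained at some $w_*\ne0$. Then $\Lambda'(w_*)=s^2w_*=:z_*$, and therefore

$$
I(z_*)=\frac{z_*^2}{2s^2},\qquad z_*\ne0. \tag{11}
$$

Near zero, $I(z)=z^2/2+O(|z|^3)$. So when $a>0$, moving a few features to $z_*$ reaches farther inside $\mathcal K_L$ than moving many features slightly. The next theorem weighs this gain against the signal.

**Theorem 2.3.** *Assume (A1)–(A4). Let $\delta=\Delta d$, with $\Delta>0$ and $d\in\mathcal U$. Suppose that*

$$
L\|d\|_\infty\to0,\qquad\Delta/\sqrt{2L}\to\gamma\in[0,\infty).
$$

*(a) If $a=0$, then $\hat u^\top\delta=\Delta-o(1)$ and $\mathrm{AUC}=\Phi(\Delta/\sqrt2)+o(1)$.*

*(b) If $a>0$, then*

$$
\hat u^\top d\to c_*:=\min\Big\{1,\ \frac{\gamma s}{\sqrt{a(a+\gamma^2)}}\Big\}.
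$$

*In particular, $\|\hat u-d\|\to0$ if and only if $\gamma\ge a$.*

*(c) If $a>0$ and $\Delta^2/\sqrt L\to\omega\in[0,\infty]$, then $\mathrm{AUC}\to\Phi\big(s\omega/(2a)\big)$. For bounded $\Delta$, this limit is $1/2$.*

*(d) For every $a\ge0$, BAcc tends to $1$ if $\gamma^2>\max\{1,a\}$, and to $1/2$ if $\gamma^2<\max\{1,a\}$.*

*Proof.* Put $\chi=\|d\|_\infty$. For $c\in[-1,1]$, define

$$
V(c)=s^2-ac^2\in[1,s^2],\qquad g(c)=\Delta c+\sqrt{2LV(c)}.
$$

*Step 1: an upper bound on $F$.* Let $\Gamma(w)=s^2w^2/2-\Lambda(w)\ge0$. We claim that, for all real $w$ and $x$,

$$
\Gamma(w)\ge a\big(xw-x^2/2\big)-C|x|w^2. \tag{12}
$$

This is immediate if $a=0$. Otherwise choose $w_0,C_0>0$ such that $\Gamma(w)\ge aw^2/2-C_0|w|^3\ge aw^2/4$ for $|w|\le w_0$. There are three cases.

- If $|w|>w_0$, use $\Gamma\ge0$ and $xw\le|x|w^2/w_0$.
- If $4|x|\le|w|\le w_0$, use $\Gamma(w)\ge aw^2/4\ge a|xw|$.
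- If $|w|\le\min\{w_0,4|x|\}$, use $|w|^3\le4|x|w^2$ and $w^2/2\ge xw-x^2/2$.

This proves Eq. (12). Let $u\in\mathcal U$ and $c=u^\top d$. Summing Eq. (12) with $w=-tu_j$ and $x=-tcd_j$ gives

$$
\sum_j\Lambda(-tu_j)\le t^2V(c)/2+Ct^3\chi.
$$

Taking $t=\sqrt{2L/V(c)}$ in Eq. (2), we obtain

$$
F(u)\le g(u^\top d)+O(L\chi). \tag{13}
$$

*Step 2: a matching lower bound on $R$.* Let $c$ maximize $g$. Then $c\in[0,1]$, and $c=1$ if $a=0$. Put $t=\sqrt{2L/V(c)}$ and $b=s^2t\sqrt{1-c^2}$. If $c<1$, let $m=\lfloor b^2/z_*^2\rfloor$. If $c=1$, let $m=0$ and omit the terms involving $z_*$ below.

We have $m=O(L)$ and $\tau\ge\chi^{-2}\gg L$. We can therefore choose a set $T$ of size $\tau$ containing the support of $d$, and a subset $J\subseteq T$ of size $m$. Define $z_j=z_*$ on $J$ and $z_j=-tcd_j$ elsewhere. Since $t\chi\to0$, Eq. (11) and the expansion of $I$ at zero give

$$
\sum_jI(z_j)\le\frac{s^2t^2(1-c^2)}2+\frac{t^2c^2}2+O(t^3\chi)=L+O(L^{3/2}\chi).
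$$

The vector $\delta-z$ is supported in $T$. By Eqs. (3) and (6), $R\ge\|\delta-z\|-O(L\chi)$.

Next, $\|d_J\|\le\sqrt m\,\chi$ and $(\Delta+t)\sqrt m\,\chi=O(L\chi)$. The Cauchy–Schwarz inequality yields

$$
\begin{aligned}
\|\delta-z\|&\ge c\,\|(\delta-z)_{J^c}\|+\sqrt{1-c^2}\,\|(\delta-z)_J\|\\
&\ge c(\Delta+tc)+\sqrt{1-c^2}\,\sqrt m\,|z_*|-O(L\chi).
\end{aligned}
$$

If $c<1$, then $0\le b-\sqrt m\,|z_*|\le z_*^2/b$. Replacing $\sqrt m\,|z_*|$ by $b$ therefore changes the last line by $O(1/t)$. Hence

$$
R\ge c\Delta+tV(c)-o(1)=\max g-o(1).
$$

Put $\hat c=\hat u^\top d$. Combining this bound with Theorem 2.2 and Eq. (13) gives

$$
g(\hat c)=\max g-o(1),\qquad h_L(\hat u)=\sqrt{2LV(\hat c)}+o(1). \tag{14}
$$

*Step 3: the four conclusions.* If $a=0$, then $g(c)=\Delta c+\sqrt{2L}$, and (a) follows from Eqs. (14) and (7).

If $a>0$, then $g/\sqrt{2L}$ converges uniformly to the strictly concave function $\gamma c+\sqrt{s^2-ac^2}$. Differentiation shows that its maximizer on $[-1,1]$ is $c_*$. This proves (b).

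For (c), substitute $x=\Delta c$ to get

$$
g(c)-g(0)=x-K(c)x^2,\qquad K(c)=\frac{a\sqrt{2L}}{\Delta^2\big(s+\sqrt{V(c)}\big)}.
$$

- If $\omega=0$, then $K\to\infty$ uniformly. Since $g(\hat c)\ge g(0)-o(1)$, we get $\Delta\hat c\to0$.
- If $0<\omega<\infty$, then $\Delta\to\infty$ and $\gamma=0$, so $\hat c\to0$. Both $K(\hat c)$ and $K(x/\Delta)$, for fixed $x$, tend to $K_0=a/(\sqrt2s\omega)$. Eq. (14) then forces $\Delta\hat c\to1/(2K_0)=s\omega/(\sqrt2a)$.
- If $\omega=\infty$, then $K\to0$ uniformly and $\Delta\to\infty$, so $\max g-g(0)\to\infty$. Hence $\Delta\hat c\ge g(\hat c)-g(0)\to\infty$.

In each case Eq. (7) gives (c).

For (d), Theorem 2.2, Eq. (14), and parts (a) and (b) give

$$
\frac{2\hat\theta}{\sqrt{2L}}\to
\begin{cases}
\gamma-1,&\gamma\ge a,\\[4pt]
\dfrac{s(\gamma^2-a)}{\sqrt{a(a+\gamma^2)}},&\gamma<a.
\end{cases}
$$

Both for $a\le1$ and for $a>1$, this limit has the sign of $\gamma^2-\max\{1,a\}$. Eq. (7) completes the proof. ∎

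### 2.4 Features Selected by SFS

When $a>0$ and the signal is bounded, the controls set the shape of the weight vector, and the cases influence only where it is placed. In the next theorem, $\delta$ need not be sparse or diffuse. We call the law *binary with frequency $q$* if it is a standardized Bernoulli($q$) law.

**Theorem 2.4.** *Assume (A1)–(A4) and $\|\delta\|=O(1)$. Suppose that one of the following holds:*

- *(i) $a>0$, Eq. (11) has a unique solution $z_*$, and $L\le\tau I(z_*)$.*
- *(ii) The law is binary with frequency $q<1/2$, with no upper bound on $L$.*

*Let $m=\min\{\tau,\lfloor L/I(z_*)\rfloor\}$ and $\varsigma=-\operatorname{sign}z_*$. Then there is a set $J$ of $m$ features such that*

$$
\Big\|\hat u-\frac{\varsigma\,\mathbf 1_J}{\sqrt m}\Big\|\to0.
$$

*Moreover,*

$$
\hat u^\top\delta=\frac1{\sqrt m}\max_{|J'|=m}\sum_{j\in J'}\varsigma\,\delta_j+o(1). \tag{15}
$$

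*Proof.* In case (ii), Proposition A.3 shows that $a>0$ and that $z_*$ is unique and positive.

Setting coordinates to zero preserves membership in $\mathcal K_L$. Hence

$$
H:=\max_{u\in\mathcal U}h_L(u)=\max\{\|z\|:z\in\mathcal K_L,\ \|z\|_0\le\tau\}.
$$

Since $\|\delta\|=O(1)$, Theorem 2.2 gives $H\to\infty$ and $h_L(\hat u)=H-O(1)$. Choose $z\in\mathcal K_L$, supported within the support of $\hat u$, with $-\hat u^\top z=h_L(\hat u)$. Then

$$
\|z\|/H\to1,\qquad\big\|\hat u+z/\|z\|\big\|\to0.
$$

It remains to describe $z$. By passing to subsequences, we may assume that $L/\tau\to\ell\in[0,\infty]$.

*Case 1: $\ell\le I(z_*)$.* Here $m\sim L/I(z_*)$. The bounds $mz_*^2\le H^2\le2s^2L$ show that $\|z\|^2\sim2s^2L\sim mz_*^2$. For $\Psi(x)=I(x)-x^2/(2s^2)$, it follows that $\sum_j\Psi(z_j)=o(L)$.

The function $\Psi$ is nonnegative and lower semicontinuous. It vanishes only at $0$ and $z_*$, and $\Psi(x)/x^2\to(1-s^{-2})/2>0$ as $x\to0$. By compactness of $[-M,M]$, for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that

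$$
\Psi(x)\ge c_\varepsilon x^2\quad\text{whenever }|x-z_*|\ge\varepsilon.
$$

Let $\varepsilon\to0$ sufficiently slowly, and put $J=\{j:|z_j-z_*|<\varepsilon\}$. Then $\|z_{J^c}\|^2=o(L)$. Consequently $|J|\sim m$ and $\|z-z_*\mathbf 1_J\|=o(\sqrt m)$. Adding or removing $o(m)$ indices makes $|J|=m$.

*Case 2: $\ell>I(z_*)$.* This occurs only under (ii), and $m=\tau$ for large $k$. Let $J$ be a set of size $\tau$ containing the support of $z$. Put $f_j=q+z_j\sqrt{q(1-q)}\in[0,1]$. Then $I(z_j)=D(f_j)$, where $D$ is the binary divergence of Proposition A.3.

If $\ell<D(1)$, let $f_0\in(1-q,1)$ solve $D(f_0)=\ell$. Otherwise let $f_0=1$. Since $\|z\|/H\to1$, comparison with vectors that are constant on $J$ gives

$$
\frac1\tau\sum_{j\in J}(f_j-q)^2\ge(f_0-q)^2-o(1).
$$

If $f_0<1$, let $G$ be the function of Proposition A.3(b). If $f_0=1$, let $G(f)=-(f-q)^2$. In both cases $G$ is continuous on $[0,1]$ and has the unique minimizer $f_0$. The last display and the constraint $\sum_jD(f_j)\le L$ give

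$$
\frac1\tau\sum_{j\in J}G(f_j)\le G(f_0)+o(1).
$$

Hence $\tau^{-1}\sum_{j\in J}(f_j-f_0)^2\to0$, and $z/\|z\|$ is within $o(1)$ of $\mathbf 1_J/\sqrt\tau$. This proves the first claim.

Finally, $h_L$ is invariant under every coordinate permutation $\Pi$. The inequality $F(\Pi\hat u)\le R=F(\hat u)+o(1)$ thus gives

$$
\hat u^\top\delta=\max_\Pi(\Pi\hat u)^\top\delta-o(1).
$$

Substituting the first claim and using $\|\delta\|=O(1)$ proves Eq. (15). ∎

## 3 Examples

We now apply the theorems to specific feature laws. All values below are derived analytically.

### 3.1 Symmetric and Skewed Features

Let $\delta$ have $\tau$ entries of magnitude $\Delta/\sqrt\tau$, with $\Delta>0$ fixed. Theorem 2.3 applies whenever $L\to\infty$ and $L=o(\sqrt\tau)$.

Uniform features and symmetric $\pm1$ features are strictly sub-Gaussian. For them, the AUC of SFS tends to $\Phi(\Delta/\sqrt2)$. Its balanced accuracy still tends to $1/2$, but recalibrating the threshold repairs this.

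If the features have a nonzero third moment, then

$$
\Lambda(w)=w^2/2+\mathbb E[\xi_1^3]\,w^3/6+O(w^4)
$$

exceeds $w^2/2$ on one side of zero. Hence $a>0$ and the AUC tends to $1/2$. No change of threshold helps in this case.

The failure is not due to a shortage of data. By Hoeffding's inequality, the difference of the class means estimates $\delta$ with coordinatewise error $O_P(\sqrt{\log p/k})$. Keeping its $\tau$ entries of largest magnitude gives Euclidean error $o_P(1)$ under (A3). That direction has limiting AUC $\Phi(\Delta/\sqrt2)$ for every law covered by (A1) and (A4).

### 3.2 Binary Features

Suppose that each feature records an attribute present in a fraction $q<1/2$ of the controls. Its frequency among cases is $q+\delta_j\sqrt{q(1-q)}$, with $\|\delta\|=O(1)$ and $\|\delta\|_\infty\to0$. A common standardization of the features changes only $\lambda$ and the intercept, so the results also apply to raw $0/1$ data.

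By Theorem 2.4 and Proposition A.3, almost all of the squared weight lies on

$$
m\sim\min\Big\{\tau,\ \frac{\log(n_-/k)}{(1-2q)\log\frac{1-q}q}\Big\}
$$

features, whose weights are asymptotically equal and negative. Until the cap $\tau$ is reached, the *sample* constraint determines the effective number of *features*.

**Risk Factors.** If $\delta_j\ge0$ for every $j$, then Eq. (15) gives $\mathrm{AUC}\le1/2+o(1)$, at every growth rate of the imbalance. Equality holds when at least $\tau$ features have $\delta_j=0$. If instead $p=\tau$, $\delta_j=\Delta/\sqrt\tau$ for all $j$, and $L\ge\tau I(z_*)$, then the AUC tends to $\Phi(-\Delta/\sqrt2)$. SFS has then learned the reverse of the correct direction.

**Protective Factors.** If $\delta_j=-\Delta/\sqrt\tau$ on $\tau$ features and $\delta_j=0$ elsewhere, then

$$
\mathrm{AUC}=\Phi\big(\Delta\sqrt{m/(2\tau)}\big)+o(1).
$$

The AUC is at chance level for $1\ll L\ll\tau$. It recovers fully once $n_-/k$ reaches $e^{\tau I(z_*)}$.

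## 4 Discussion and Conclusion

Under our assumptions, equal numbers of selected samples do not remove the effect of class imbalance. A growing pool lets SFS choose controls from a growing level set of the rate function, and the classifier points from the farthest part of that set toward the case mean. For a common feature law and a diffuse signal of fixed size, strict sub-Gaussianity decides whether any ranking ability survives. Tuning $\lambda$ cannot change these limits.

The results have three main limitations. First, they are asymptotic, and $L$ grows only logarithmically with the imbalance. They therefore do not contradict the experiments of [1] at moderate class ratios. Second, they do not cover dependent or unbounded features, or the choice $k=n_+$.

Third, the theorems concern global minimizers, whereas the algorithm of [1] seeks local ones. One conclusion extends further. The proof of Lemma 2.1(b) uses only optimality in $\alpha$ and in $\beta_0$ separately. For bounded $\|\delta\|$, Eqs. (4), (5), and (8) then show that every such point with direction in $\mathcal U_\eta$ has TNR tending to zero. We leave open whether a well-initialized local search can preserve the AUC when the global minimizer loses it.

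## Appendix

### Uniform Estimates for Eqs. (4) and (5)

We first reduce to a fixed direction. Let $\mathcal V$ be $\mathcal U$ or $\mathcal U_\eta$. For each set of $\tau$ coordinates, choose a maximal $1/\tau$-separated family among the vectors of $\mathcal V$ supported there. By (A3), the union of these families has size at most

$$
\binom p\tau(3\tau)^\tau\le(3ep)^\tau=e^{o(k)}.
$$

Every $u\in\mathcal V$ is within $\ell_1$-distance $\tau^{-1/2}$ of this net. Such a change moves every score, every order statistic, $u^\top\delta$, and $h_L(u)$ by at most $M\tau^{-1/2}=o(1)$.

It therefore suffices to prove each estimate for one direction at a time, with any fixed accuracy $\varepsilon>0$ and failure probability $O(e^{-c_\varepsilon k})$. The constants must not depend on the direction.

**Proposition A.1.** *Assume (A1)–(A3), and let $\eta\to0$. With probability tending to one, $\bar B(u)\le h_L(u)+o(1)$ uniformly on $\mathcal U$, and $B_k(u)\ge h_L(u)-o(1)$ uniformly on $\mathcal U_\eta$.*

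*Proof.* Let $S=-u^\top\xi$ and $\psi(t)=\log\mathbb Ee^{tS}$. If $b>h_{L+2}(u)$, Eq. (2) provides $t>0$ with $\psi(t)-tb<-L-2$. A union bound over the sets of $k$ controls gives

$$
\mathbb P(\bar B(u)\ge b)\le\binom{n_-}ke^{k(\psi(t)-tb)}\le e^{k(L+1)-k(L+2)}=e^{-k}.
$$

Together with Eq. (3), this proves the first assertion.

For the second, fix $\varepsilon>0$ and $u\in\mathcal U_\eta$, and put $b=h_L(u)-2\varepsilon$. We claim that for large $k$, uniformly in $u$,

$$
\mathbb P(S\ge b-\varepsilon)\ge2e^{-L}. \tag{16}
$$

If $b\le0$, Berry–Esseen shows that this probability is at least $1/3$. Otherwise $0<b<h_L(u)\le\operatorname{ess\,sup}S$, so some $t>0$ satisfies $\psi'(t)=b$.

Define the tilted law by $d\mathbb Q=e^{tS-\psi(t)}d\mathbb P$. Under $\mathbb Q$, the variable $S$ has mean $b$ and variance at most $M^2$. It is a sum of independent terms bounded by $M\eta$. Hence $\mathbb Q(|S-b|\le\varepsilon)\ge c$ for some $c=c(\varepsilon,M)>0$. This follows from Chebyshev's inequality if the variance is at most $\varepsilon^2/2$, and from Berry–Esseen otherwise. Consequently,

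$$
\mathbb P(S\ge b-\varepsilon)\ge c\,e^{\psi(t)-tb-t\varepsilon}.
$$

By Eq. (2), $\psi(t)\ge t(b+2\varepsilon)-L$, so the exponent is at least $-L+t\varepsilon$. This proves Eq. (16) when $t\ge L^{1/4}$.

When $t<L^{1/4}$, use $\psi(t)\ge0$ and $b=\psi'(t)\le M^2t$. The exponent is then at least $-M^2\sqrt L-\varepsilon L^{1/4}$, which also proves Eq. (16).

The number of controls with $-u^\top x_i\ge h_L(u)-3\varepsilon$ is thus binomial with mean at least $2k$. It is below $k$ with probability at most $e^{-k/4}$. ∎

**Proposition A.2.** *Assume (A1)–(A3), and let $\eta\to0$. Define*

$$
\nu_l=\frac1l\sum_{i=k-l+1}^k\Phi^{-1}(1-i/n_+).
$$

*With probability tending to one, uniformly in $l\le k$ and $u$, we have $|\bar A_l(u)-u^\top\delta|\le C$ on $\mathcal U$ and $\bar A_l(u)=u^\top\delta+\nu_l+o(1)$ on $\mathcal U_\eta$.*

*Proof.* By Hoeffding's lemma, the centered case scores $Z_i=u^\top(x_i-\delta)$ are sub-Gaussian with variance proxy $M^2$. Hence $\mathbb Ee^{Z_i^2/(4M^2)}\le\sqrt2$, and $\sum_iZ_i^2\le4M^2n_+$ except with probability $(\sqrt2/e)^{n_+}$.

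On this event, the $i$th largest centered score satisfies

$$
-2M\sqrt{\frac{n_+}{n_+-i+1}}\le Z_{(i)}\le2M\sqrt{\frac{n_+}i}.
$$

Since $0<\rho<1$, we get $|Z_{(i)}|\le C\sqrt{k/i}$ for $i\le k$. Each $\bar A_l$ lies between $A_k$ and $\bar A_k$, so the first assertion follows.

Now let $u\in\mathcal U_\eta$. By Berry–Esseen and the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the $Z_i$ is within any fixed distance of $\Phi$, except with exponentially small probability. For fixed $\varepsilon\in(0,1/2)$, we therefore have

$$
|Z_{(i)}-\Phi^{-1}(1-i/n_+)|\le\varepsilon\qquad(\varepsilon k\le i\le k),
$$

except with probability $O(e^{-c_\varepsilon k})$.

The normal quantiles also have absolute value at most $C\sqrt{k/i}$ for $i\le k$. Indices $i<\varepsilon k$ enter the averages only when $l>k/2$, and they then contribute $O(\sqrt\varepsilon)$. Since $\varepsilon$ is arbitrary, the second assertion follows. ∎

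### The Binary Rate Function

For the binary law with frequency $q<1/2$, we have $I(z)=D(f)$, where $f=q+z\sqrt{q(1-q)}\in[0,1]$ and

$$
D(f)=f\log\frac fq+(1-f)\log\frac{1-f}{1-q}.
$$

The value of $s^2$ below is the Kearns–Saul constant [11, 12]. We include a proof because we need the equality cases.

**Proposition A.3.** *(a) Eq. (11) has exactly one solution, which corresponds to $f=1-q$. Moreover,*

$$
s^2=\frac{1-2q}{2q(1-q)\log\frac{1-q}q}>1,\qquad I(z_*)=(1-2q)\log\frac{1-q}q.
$$

*(b) For each $f_0\in(1-q,1)$, there is $\mu>0$ such that $G(f)=D(f)-\frac\mu2(f-q)^2$ has the unique minimizer $f_0$ on $[0,1]$.*

*Proof.* For $q<f<1$, let $\mu(f)=D'(f)/(f-q)$. This is the average of $D''(x)=1/(x(1-x))$ over $[q,f]$. It is strictly increasing on $[1-q,1)$, because there $D''(f)$ exceeds $D''(x)$ for all $q<x<f$.

(a) Put $\mu_*=\mu(1-q)$ and $G_*(f)=D(f)-\frac{\mu_*}2(f-q)^2$. The derivative $G_*'$ is antisymmetric about $1/2$ and vanishes at $q$, $1/2$, and $1-q$. Since $G_*''$ has at most two zeros, Rolle's theorem shows that these three zeros are simple and are the only ones.

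As $G_*'(0+)=-\infty$, the minimizers of $G_*$ are exactly $q$ and $1-q$, both with value $0$. Thus

$$
I(z)\ge\mu_*q(1-q)z^2/2,
$$

with equality only at the two corresponding points. Taking conjugates gives $s^{-2}=\mu_*q(1-q)$, which is the stated formula. The inequality $G_*''(q)>0$ gives $s^2>1$, and $I(z_*)=D(1-q)$.

(b) Take $\mu=\mu(f_0)>\mu_*$. For $0<x<q$ we have $D''(q-x)>D''(q+x)$. Integrating twice gives $G(q-x)>G(q+x)$ for $0<x\le q$. So no minimizer lies below $q$.

On $[q,1-q]$, the identity $G(f)=G_*(f)-\frac12(\mu-\mu_*)(f-q)^2$ gives $G(f)\ge G(1-q)$. On $[1-q,1)$, the derivative $G'(f)=(f-q)(\mu(f)-\mu)$ is negative before $f_0$ and positive after it. Hence $f_0$ is the unique minimizer. ∎
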